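\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A SHORT PROOF OF THE CENTRAL LIMIT THEOREM}

\medskip
{\bf IN HYBRID LEBESGUE-CONTINUOUS SPACES}

\medskip
{\bf UNDER AN ENTROPY CONDITION.}

\bigskip
{\sc Abstract.}
\end{center}

We give a short proof of the Central Limit Theorem (CLT) and of the uniform moment bound stated by Ostrovsky and Sirota for centered i.i.d.\ random fields in $C(T,L_p(X))$, $2\le p<\infty$, under their entropy condition. A misprint in that condition has to be corrected, as we show by an example. One elementary inequality does all the work. Applied to the field, it is the moment bound. Applied to the field minus a conditional expectation, it reduces the CLT to finite dimension. No compactness criterion for measures and no limit theorem in $L_p$ is used. The CLT is obtained under the entropy condition of any order $Q\ge1$; the original statement is the case $Q=1$.

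\medskip
{\it Key words and phrases:} Central Limit Theorem, random fields, continuous-Lebesgue spaces, metric entropy, Rosenthal constants, conditional expectation.

\medskip
{\it Mathematics Subject Classification. Primary 60B12; Secondary 60F17, 60G60.}

\section{Notations. Statement of problem.}

{\bf 1.} Fix finite numbers $p\ge2$ and $Q\ge1$, a totally bounded semi-metric space $(T,d)$, and a space $(X,A,\mu)$ with a sigma-finite separable measure. The norms of $L_p(X)$ and $L_v(\Omega,\P)$ are written $|\cdot|_{p,X}$ and $|\cdot|_v$. For a function $f(x,t)$ we abbreviate $f(t)=f(\cdot,t)$. The uniformly continuous maps $T\to L_p(X)$, with the supremum norm, form a separable Banach space
\[
B=C(T,L_p(X)).
\]

A {\it centered field} is a jointly measurable real function $\eta(\omega;x,t)$ with $\E\eta(x,t)=0$ for all $x,t$. Its normed sums are defined on the product space $\Omega^{\mathbb N}$ by
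\[
S_n\eta(x,t)=n^{-1/2}\sum_{i=1}^n\eta(\omega_i;x,t).
\]
They are linear in $\eta$.

\medskip
{\bf Definition 1.1.} {\it A centered field $\xi$ satisfies the CLT in $B$ if it is almost surely (a.s.) equal to a random vector in $B$, and $S_n\xi$ converges in law in $B$ to a centered Gaussian vector with the covariance of $\xi$.}

\medskip
{\bf 2.} We fix a centered field $\xi$ which, as in \cite{OS}, is separable and stochastically continuous. These words have the following meaning here.

{\it Separability.} There is a countable dense set $D\subset T$ such that, a.s., every $t\in T$ is the limit of points $t_j\in D$ with $|\xi(t_j)-\xi(t)|_{p,X}\to0$.

{\it Stochastic continuity.} If $d(t_j,s_j)\to0$, then $\xi(t_j)-\xi(s_j)\to0$ in measure $\P\otimes\mu$ on each set of finite measure.

Every field with paths in $B$ has both properties, so they are necessary for the CLT. For a function $f$ and a random field $Y$ put
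\[
\|f\|=\sup_{t\in D}|f(t)|_{p,X},\qquad
\|Y\|_{pQ}=\left(\E\|Y\|^{pQ}\right)^{1/(pQ)}.
\]
On $B$ the first expression is the norm of $B$.

\medskip
{\bf 3.} For $v\ge2$, the Rosenthal constant $K(v)\ge1$ is the least number such that
\begin{equation}\label{ros}
\Big|n^{-1/2}\sum_{i=1}^n\zeta_i\Big|_v\le K(v)\,|\zeta_1|_v
\end{equation}
for all $n$ and all centered i.i.d.\ real $\zeta_i$. It is finite \cite{Ros}. The hypothesis of \cite{OS} involves the quantities
\[
\sigma=K(pQ)^p\sup_{t\in T}\int_X|\xi(x,t)|_{pQ}^p\,\mu(dx),\qquad
W_v(x)=\sup_{t\in T}|\xi(x,t)|_v,
\]
\[
r(t,s)=2p\,\inf_{u,v}K(u)K(v)^{p-1}
\int_X|\xi(x,t)-\xi(x,s)|_u\,W_v(x)^{p-1}\,\mu(dx).
\]
Here $0\cdot\infty=0$, the last integral is an upper integral if necessary, and the infimum runs over the pairs
\begin{equation}\label{uv}
2\le u,v<\infty,\qquad \frac1u+\frac{p-1}{v}=\frac1Q .
\end{equation}
In the notation of \cite{OS}, $\sigma=\hat\sigma_{p,Q}$, $r=r_{p,Q}$, $u=\alpha Q$ and $v=(p-1)\beta Q$. We shall not need a triangle inequality for $r$.

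Let $N(\epsilon)$ be the least size of an $\epsilon$-{\it net}, that is, of a set $T'\subset T$ such that each $t\in T$ has $r(t,s)\le\epsilon$ for some $s\in T'$. We leave aside the zero field, $\sigma=0$. The {\it entropy condition of order $Q$} says that $\sigma<\infty$ and
\begin{equation}\label{ent}
\nu_p(Q)^p:=\sigma\inf_{0<\theta<1}\sum_{j=1}^\infty\theta^{j-1}N(\sigma\theta^j)^{1/Q}<\infty .
\end{equation}

{\bf Remark 1.1.} Formula (3.9) of \cite{OS} has $N(\sigma(\theta\sigma)^j)$ where (\ref{ent}) has $N(\sigma\theta^j)$. We regard this as a misprint, since Proposition 1.1 of \cite{OS}, from which the formula is derived, gives (\ref{ent}). The correction loses nothing. If $\sigma\le1$, the printed series is at least as large as ours, so the printed theorems follow from those below. For every value $\sigma>1$ the printed theorems are false; see Section 4.

\medskip
{\bf 4. The aim of this note is to deduce both main results of \cite{OS}, the CLT in $B$ and the bound $\sup_n\|S_n\xi\|_{pQ}\le\nu_p(Q)$, from condition (\ref{ent}) by a single inequality.}

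\medskip
{\bf 5.} Earlier arguments go through weak compactness of the laws of $S_n\xi$. In \cite{OS}, which follows \cite{OSmixed}, the moment bound is taken from Pisier's entropy theorem \cite{Pis80}. It is then combined with a theorem on factorization through a compact operator and with Prokhorov's theorem. The factorization step is incomplete as written; see Section 4.

Another route, used by Kr\"atschmer and Urusov \cite[Proposition 4.1]{KU}, combines a bound for the modulus of continuity, tightness of the values at fixed points, and a compactness criterion in the path space. Their result assumes power bounds for covering numbers and increments, with a strict gap between the exponents. Condition (\ref{ent}) requires no such gap.

We avoid compactness of laws altogether. The hypothesis involves only $L_v(\Omega)$-norms of values and increments of $\xi$, and subtracting a conditional expectation at most doubles these norms. So the nets chosen for $\xi$ serve for all such remainders at once, and the moment bound itself shows that the remainders are negligible.

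\medskip
{\bf 6.} The separate devices are known. The calculations (\ref{size}) and (\ref{incr}) below are those of \cite{OS}, and the passage from one net to the next is Pisier's chaining \cite{Pis80}. Proving a CLT by approximation with finitely valued vectors, uniformly in $n$, goes back to Hoffmann-J{\o}rgensen and Pisier \cite{HP}, \cite{Pis75}; see also \cite[Chapter 10]{LT}. What we add is the observation above, which joins them. Apart from (\ref{ros}) and basic facts on integrals and convergence in law, we quote only the martingale convergence theorem for real variables and the CLT in finite dimension.

\section{Moment estimate for dominated fields.}

{\it Throughout this section the entropy condition (\ref{ent}) holds, and $\eta$ is a centered field which is $c$-dominated by $\xi$. This means that, for all $x,t,s$ and all $v\ge2$,}
\[
|\eta(x,t)|_v\le c\,|\xi(x,t)|_v,\qquad
|\eta(x,t)-\eta(x,s)|_v\le c\,|\xi(x,t)-\xi(x,s)|_v .
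\]

Take any $\theta$ for which the series in (\ref{ent}) converges. For $j\ge1$ choose a net $T_j$ of size $N_j=N(\sigma\theta^j)$ and a map $\pi_j:T\to T_j$ with $r(t,\pi_jt)\le\sigma\theta^j$. These choices do not depend on $\eta$.

Fix $n$ and put $\tau(t)=|S_n\eta(t)|_{p,X}^p$. By Minkowski's integral inequality and (\ref{ros}),
\begin{equation}\label{size}
|\tau(t)|_Q\le b_\eta(t):=K(pQ)^p\int_X|\eta(x,t)|_{pQ}^p\,\mu(dx)\le c^p\sigma .
\end{equation}
Next let $y=S_n\eta(x,t)$ and $z=S_n\eta(x,s)$. The mean value theorem bounds the difference of $|y|^p$ and $|z|^p$ by $p|y-z|(|y|^{p-1}+|z|^{p-1})$. For a pair (\ref{uv}), H\"older's inequality and (\ref{ros}) therefore give
\begin{align*}
\big|\,|y|^p-|z|^p\big|_Q&\le p\,|y-z|_u\left(|y|_v^{p-1}+|z|_v^{p-1}\right)\\
&\le 2p\,c^pK(u)K(v)^{p-1}\,|\xi(x,t)-\xi(x,s)|_u\,W_v(x)^{p-1}.
\end{align*}
Integrating in $x$ and minimizing over the pair, we get
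\begin{equation}\label{incr}
|\tau(t)-\tau(s)|_Q\le c^p\,r(t,s).
\end{equation}

{\bf Proposition 2.1.} {\it For every $k\ge1$,}
\begin{equation}\label{main}
\sup_n\|S_n\eta\|_{pQ}^p\le N_k^{1/Q}\max_{t\in T_k}b_\eta(t)
+c^p\sigma\sum_{j>k}\theta^{j-1}N_j^{1/Q}.
\end{equation}

{\bf Proof.} We use the inequality $|\max_{i\le N}|Y_i|\,|_Q\le N^{1/Q}\max_i|Y_i|_Q$, which comes from bounding the largest of the $|Y_i|^Q$ by their sum. Let $Z_j=\max_{t\in T_j}\tau(t)$. For $j\ge2$,
\[
Z_j\le Z_{j-1}+\max_{t\in T_j}|\tau(t)-\tau(\pi_{j-1}t)| .
\]
Hence (\ref{size}) and (\ref{incr}) give
\[
|Z_k|_Q\le N_k^{1/Q}\max_{t\in T_k}b_\eta(t),\qquad
|Z_j|_Q\le|Z_{j-1}|_Q+c^p\sigma\theta^{j-1}N_j^{1/Q}.
\]
So the right side of (\ref{main}) bounds $|Z_j|_Q$ for all $j\ge k$.

For each $t$, (\ref{incr}) also gives $\sum_j\E|\tau(t)-\tau(\pi_jt)|<\infty$. Thus a.s.
\[
\tau(t)=\lim_j\tau(\pi_jt)\le\liminf_jZ_j .
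\]
Since $D$ is countable, $\|S_n\eta\|^p\le\liminf_jZ_j$ a.s. Fatou's lemma finishes the proof. $\Box$

\section{Central Limit Theorem and moment estimate for normed sums.}

Let $p\ge2$, and let $\xi$ be a centered field, separable and stochastically continuous in the sense of Section 1. Let $\nu_p(Q)$ be defined by (\ref{ent}).

\medskip
{\bf Theorem 3.1.} {\it If $\nu_p(Q)<\infty$ for at least one $Q\ge1$, then $\xi$ satisfies the CLT in $C(T,L_p(X))$.}

\medskip
{\bf Theorem 3.2.} {\it For every $Q\ge1$ with $\nu_p(Q)<\infty$,}
\[
\sup_n\Big(\E\sup_{t\in T}|S_n\xi(t)|_{p,X}^{pQ}\Big)^{1/(pQ)}\le\nu_p(Q).
\]

{\bf Proofs.}

\medskip
{\bf 1. The moment bound.} Take $\eta=\xi$ and $c=k=1$ in (\ref{main}), use $b_\xi\le\sigma$, and minimize over $\theta$. This gives Theorem 3.2 with $D$ in place of $T$. Step 3 will show that the paths are continuous, so that the two suprema agree.

\medskip
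{\bf 2. The same bound for the remainder.} A jointly measurable function is measurable with respect to a sigma-algebra generated by countably many rectangles. Hence there are events $E_1,E_2,\dots$ such that all the variables $\xi(x,t)$ are measurable with respect to the sigma-algebra which they generate. Let $F_m$ be the finite algebra generated by $E_1,\dots,E_m$, and put
\[
\xi^{(m)}(x,t)=\E\left[\xi(x,t)\mid F_m\right],\qquad
\eta_m=\xi-\xi^{(m)},\qquad
\delta_m=\sup_n\|S_n\eta_m\|_{pQ}.
\]
Explicitly, $\xi^{(m)}$ equals $f_E(x,t)=\E[\xi(x,t)1_E]/\P(E)$ on each atom $E$ of positive probability, and $0$ on the other atoms. In particular $\xi^{(0)}=0$.

Conditional expectation is a contraction of every $L_v(\Omega)$, so the centered field $\eta_m$ is $2$-dominated by $\xi$. Fix $t$. For almost every $x$ we have $\xi(x,t)\in L_{pQ}(\Omega)$, and then $|\eta_m(x,t)|_{pQ}\to0$ by martingale convergence. Dominated convergence in $x$ gives $b_{\eta_m}(t)\to0$. As $T_k$ is finite, (\ref{main}) yields
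\[
\limsup_{m\to\infty}\delta_m^p\le2^p\sigma\sum_{j>k}\theta^{j-1}N_j^{1/Q}
\]
for every $k$. Therefore
\begin{equation}\label{delta}
\delta_m\to0 .
\end{equation}

{\bf 3. The fields $\xi^{(m)}$ and $\xi$ take values in $B$.} H\"older's inequality with a pair (\ref{uv}) gives
\[
\E|\xi(x,t)-\xi(x,s)|^p\le|\xi(x,t)-\xi(x,s)|_u\,(2W_v(x))^{p-1},
\]
whence $\E|\xi(t)-\xi(s)|_{p,X}^p\le2^pr(t,s)$. The nets $T_j$ thus show that $\{\xi(t):t\in T\}$ is totally bounded in $L_p(\P\otimes\mu)$. If $d(t_j,s_j)\to0$, the sequence $\xi(t_j)-\xi(s_j)$ is then relatively compact in that space, and by stochastic continuity its only limit point is $0$. So it tends to $0$ in norm. By Jensen's inequality,
\[
|f_E(t)-f_E(s)|_{p,X}^p\le\P(E)^{-1}\,\E|\xi(t)-\xi(s)|_{p,X}^p ,
\]
and likewise $|f_E(t)|_{p,X}^p\le\sigma/\P(E)$. Hence every $f_E$ lies in $B$.

By (\ref{delta}) with $n=1$, a subsequence of $\xi^{(m)}$ converges a.s.\ to $\xi$ uniformly on $D$. It therefore converges in $B$. Its limit agrees with $\xi$ on $D$, and by separability on all of $T$.

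\medskip
{\bf 4. Passage to the limit.} The vectors $\xi^{(m)}$ are finitely valued and form a martingale, so their successive differences are uncorrelated. Take independent centered Gaussian vectors $g_m$, each in a finite-dimensional subspace of $B$, with the covariances of $\xi^{(m)}-\xi^{(m-1)}$. Put $G_m=g_1+\dots+g_m$ and $G_0=0$. For $0\le l<m$, the finite-dimensional CLT says that
\begin{equation}\label{fd}
S_n\big(\xi^{(m)}-\xi^{(l)}\big)\to G_m-G_l\quad\mbox{in law as }n\to\infty .
\end{equation}
The left side is $S_n\eta_l-S_n\eta_m$, so Fatou's lemma for convergence in law gives $\|G_m-G_l\|_{pQ}\le\delta_l+\delta_m$. Thus $G_m$ converges in $L_{pQ}(\Omega;B)$ to a vector $S$, with $\|S-G_m\|_{pQ}\le\delta_m$. This limit is centered Gaussian. It has the covariance of $\xi$, because $G_m$ has that of $\xi^{(m)}$ and both sequences converge in $L_2(\Omega;B)$.

Finally, let $\Phi:B\to\mathbb R$ be bounded and $1$-Lipschitz. By (\ref{fd}) with $l=0$,
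\[
\limsup_n|\E\Phi(S_n\xi)-\E\Phi(S)|
\le2\delta_m+\lim_n|\E\Phi(S_n\xi^{(m)})-\E\Phi(G_m)|=2\delta_m .
\]
Let $m\to\infty$. Such functions determine convergence in law, so both theorems are proved. $\Box$

\medskip
{\bf Remark 3.1.} Theorem 3.1 of \cite{OS} assumes $\nu_p(1)<\infty$, and the freedom to choose $Q$ is a real gain. Let $T=X=[0,1]$, with Lebesgue measure on $X$, and let $\xi(x,t)$ be a Brownian motion in $t$ that does not depend on $x$. Then $r(t,s)=C(p,Q)|t-s|^{1/2}$ and $N(\epsilon)\asymp\epsilon^{-2}$ as $\epsilon\to0$. So $\nu_p(Q)$ is finite exactly when $Q>2$.

\section{Concluding remarks.}

One family of examples justifies the two comments on \cite{OS} made in Section 1. It plays no part in the proofs above.

Let $X=[0,1]$ with Lebesgue measure and $T=\{0\}\cup\{1/j:j\ge1\}$. Take independent symmetric signs $\varepsilon_j$ and constants $\lambda,\kappa>0$, and set
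\[
\xi(x,0)=0,\qquad \xi(x,1/j)=a_j\varepsilon_j,\qquad a_j=\lambda\,(\log(j+1))^{-\kappa}.
\]
This is a bounded random vector in $B$. The finite-dimensional laws of $S_n\xi$ tend to those of the sequence $(a_j\gamma_j)$, where the $\gamma_j$ are independent standard normal variables. Since $\limsup_j|\gamma_j|/\sqrt{2\log j}=1$ a.s., the limit is discontinuous at $0$ when $\kappa\le1/2$, and the CLT fails.

\medskip
{\bf The radii must be corrected.} Take $\kappa=1/4$. Then $\sup_ja_j|\gamma_j|=\infty$ a.s., so also $\sup_n\|S_n\xi\|_{pQ}=\infty$. On the other hand, the pair $u=v=pQ$ gives $r(1/j,0)\le Ca_j\to0$, so $N(\epsilon)$ is finite for all $\epsilon>0$. By the choice of $\lambda$ we can give $\sigma$ any prescribed value greater than $1$. For $\theta=1/\sigma$ the series printed in \cite{OS} is then
\[
\sum_{j\ge1}\theta^{j-1}N(\sigma)^{1/Q}<\infty .
\]
Thus the printed hypothesis holds and both conclusions fail.

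\medskip
{\bf The moment bound alone does not give the CLT.} Take $\kappa=1/2$. Hoeffding's inequality, $\P(|n^{-1/2}\sum_{i\le n}\varepsilon_i|>y)\le2e^{-y^2/2}$, gives
\[
\sup_n\P(\|S_n\xi\|>z)\le2\sum_{j\ge1}(j+1)^{-z^2/(2\lambda^2)}.
\]
So every moment of $\|S_n\xi\|$ is bounded in $n$, while the laws are not tight. This is the familiar difference between bounded normed sums and the CLT in $c_0$; compare \cite[Chapter 10]{LT}. In \cite{OS}, one compact operator serving all $n$, formula (3.21), is inferred from the moment bound (3.19). The example shows that this inference needs a further use of the entropy condition. In our proof that use is Step 2, after which no operator is needed.

\end{document}
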